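# Accelerated coordinate descent with exponentially small probability of failure

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider unconstrained minimization of a convex function of $n$ blocks of variables, with known Lipschitz constants $L_i$ of the partial derivatives and a known bound $R$ on the distance to a solution. The accelerated method of Nesterov and Stich reaches expected accuracy $\epsilon$ with $O(T)$ partial derivatives, where $T=R\epsilon^{-1/2}\sum_i L_i^{1/2}$. We construct a method that reaches this accuracy with probability $1-\delta$ using
$$O\Big(n+T+\min\big\{(nT^2\ln\tfrac1\delta)^{1/3},\ n^{1/2}T\big\}\Big)$$
partial derivatives. Thus, for $T\ge n$, the failure probability $e^{-T/n}$ costs only an absolute (though large) constant factor. The result extends to strongly convex functions.

For block-span methods, with large blocks, small $\epsilon$ and no strong convexity, we also prove lower bounds. They match this estimate at all levels $\delta\le 1/e$ when the constants $L_i$ are equal. For arbitrary constants, they match a second estimate, involving $\sum_i L_i^{1/3}$, up to an arbitrarily small power of $n$.

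**Keywords:** convex optimization, coordinate descent, acceleration, high-probability guarantees, lower complexity bounds

## 1 Introduction

**Motivation.** The efficiency of randomized coordinate methods is usually measured by the expected error. In this paper we ask how many partial derivatives are needed to make a single run accurate with a prescribed probability $1-\delta$.

Let $\sigma\ge0$ be the convexity parameter of the objective function. Put
$$S_\beta=\sum_{i=1}^nL_i^\beta,\qquad S=S_{1/2},\qquad K=\frac1{\sqrt\sigma}\,\operatorname{arsinh}\Big(R\sqrt{\frac\sigma\epsilon}\Big),\qquad u=\ln\frac1\delta .$$
For $\sigma=0$, all such expressions are understood as limits, so that $K=R/\sqrt\epsilon$.

The first accelerated coordinate scheme appeared in [14]. By Theorem 1 of Nesterov and Stich [15], its variant ACDM with probabilities $L_i^{1/2}/S$ ensures expected error $\epsilon$ after
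$$O(SK)\tag{1.1}$$
partial derivatives. The same sampling was found independently in [2]. Later generalizations [4, 9] reduce to (1.1) in this setting.

Confidence bounds for coordinate methods are traditionally derived from Markov's inequality, combined with regularization or repeated runs [10, 14, 16]. For ACDM, with $SK\ge n$ and $u\ge1$, this gives
$$O(SKu)\quad\text{for }\sigma=0,\qquad\quad O\big(SK+Su/\sqrt\sigma\big)\quad\text{for }\sigma>0.\tag{1.2}$$
The general boosting technique of [3] also multiplies the cost by $u$. Alternatively, the Fast Gradient Method (FGM, [13]) never fails, but it needs
$$O\big(n+nS_1^{1/2}K\big)\tag{1.3}$$
partial derivatives.

With the oracle and the function class of [15], we obtain the bound
$$O\Big(n+SK+\min\big\{(nu)^{1/3}(SK)^{2/3},\ n^{1/2}SK\big\}\Big).\tag{1.4}$$
It coincides with (1.1) for $1\le u\le SK/n$. Beyond this range it grows only as the cube root of $u$. The gain over the better of (1.2) and (1.3) can be of order $\sqrt n$.

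Our outer scheme is an accelerated proximal method with the relative error test of Monteiro and Svaiter [12]. Running a randomized method inside such a scheme is the idea of Catalyst [8], and coordinate descent was combined with this test in [5]. Applied directly, this approach loses a logarithmic factor in making the inner gradient small, and its cost remains linear in $u$.

The new element is the inner procedure. It passes the test with probability $1-e^{-m}$, at a cost growing only as $\sqrt m$ and containing no logarithms. It works on shrinking random sets of blocks and calls itself with a smaller value of $m$. Its sequence of proximal problems is related to recursive regularization [1, 7] and to [3]. For two blocks, a deterministic method with a separate optimal rate for each block was given in [6].

**Contents.** Section 2 describes the method and proves (1.4), together with a refinement for unequal constants. Section 3 contains the lower bounds. Section 4 compares the estimates on examples and lists the limitations of the result.

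**Notation.** The space $\mathbb E=\mathbb E^{(1)}\times\dots\times\mathbb E^{(n)}$ is a product of finite-dimensional Euclidean spaces, identified with their duals, and $\|x\|^2=\sum_i\|x^{(i)}\|^2$. The operator $U_i$ embeds the $i$th block into $\mathbb E$, and $\nabla_i\varphi=U_i^T\nabla\varphi$. A *query* is the computation of one partial derivative at one point. Our methods use no function values.

A convex differentiable function $\varphi$ has *block constants* $\kappa_i>0$ if
$$\varphi(x+U_id)\le\varphi(x)+\langle\nabla_i\varphi(x),d\rangle+\tfrac12\kappa_i\|d\|^2,\qquad x\in\mathbb E,\ d\in\mathbb E^{(i)} .$$
Define $|d|_\kappa=\sum_i\kappa_i^{1/2}\|d^{(i)}\|$. The point $x+d$ is the convex combination of the points $x+U_id^{(i)}/\lambda_i$ with weights $\lambda_i=\kappa_i^{1/2}\|d^{(i)}\|/|d|_\kappa$ (zero blocks are omitted). Hence
$$\varphi(x+d)\le\varphi(x)+\langle\nabla\varphi(x),d\rangle+\tfrac12|d|_\kappa^2,\qquad x,d\in\mathbb E.\tag{1.5}$$
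In particular, $\nabla\varphi$ is Lipschitz continuous with constant $\sum_i\kappa_i$.

The *proximal point* of $\varphi$ with center $z$ and step $h>0$ is the minimizer $p$ of $\varphi(x)+\frac1{2h}\|x-z\|^2$. We call $G=\nabla\varphi(p)$ the *proximal gradient*. The point $p$ is characterized by the equation $p=z-hG$.

## 2 Verified Coordinate Descent Method

Our problem is
$$f^*=\min_{x\in\mathbb E}f(x),\tag{2.1}$$
under the following assumptions.

- The function $f$ is convex and differentiable, with known block constants $L_i>0$.
- It has a known convexity parameter $\sigma\ge0$. Necessarily, $\sigma\le\min_iL_i\le(S/n)^2$.
- It has a minimizer $x_*$ with $\|x_0-x_*\|\le R$.

This is the case $\alpha=1$ of [15]. The other cases reduce to it: in the norm $\|\cdot\|_{[1-\alpha]}$ of that paper, the block constants are $L_i^\alpha$.

### 2.1 Accelerated scheme with rejections

Let $\Phi$ be a differentiable function with convexity parameter $\sigma\ge0$ and a minimizer $x_*$. Let $h>0$ and $h\sigma\le1$.

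> **Scheme** $\mathrm{AS}(\Phi,\sigma,h,x_0)$
>
> **1.** Set $x=v=x_0$, $A=0$, $B=1$, $\mu=\sigma/2$.
>
> **2.** Repeat the following *trial*.
>
> 1) Compute $a>0$ satisfying $a^2=hA_+B_+$, where $A_+=A+a$ and $B_+=B+\mu a$.
>
> 2) Determine $y$ and $\bar v$ from the equations $A_+y=Ax+a\bar v$ and $B_+\bar v=Bv+\mu ay$.
>
> 3) Obtain a trial point $w$ and the gradient $g=\nabla\Phi(w)$.
>
> 4) If $\|hg+w-y\|^2\le(1-h\sigma)\|w-y\|^2$, *accept* the trial and replace $(x,v,A,B)$ by $(w,\ \bar v-\frac a{B_+}g,\ A_+,\ B_+)$. Otherwise change nothing.

The system in Step 2) has determinant $A_+B_+(1-\mu h)>0$.

**Lemma 1** *Whatever the trial points are, after $N$ accepted trials we have*
$$2A\,(\Phi(x)-\Phi(x_*))+B\|v-x_*\|^2\le\|x_0-x_*\|^2,\qquad A\ge\frac1\mu\sinh^2\frac{N\sqrt{\mu h}}2 .\tag{2.2}$$
*Suppose that, conditionally on the past, each trial is rejected with probability at most $e^{-m}$, where $m\ge3$. Then, with probability at least $1-e^{-mN/2}$, at least $N$ of the first $2N$ trials are accepted.*

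**Proof:**
The test in Step 4) is equivalent to $\langle g,y-w\rangle\ge\frac h2\|g\|^2+\frac\sigma2\|w-y\|^2$. Together with strong convexity at $w$, it gives, for all $z$,
$$\Phi(z)\ge\Phi(w)+\langle g,z-y\rangle+\tfrac h2\|g\|^2+\tfrac\mu2\|z-y\|^2 .$$
Add these inequalities for $z=x$ and $z=x_*$ with weights $A$ and $a$. Since $Ax+ax_*-A_+y=a(x_*-\bar v)$, we get
$$A\Phi(x)+a\Phi(x_*)-A_+\Phi(w)\ \ge\ a\langle g,x_*-\bar v\rangle+\tfrac{a^2}{2B_+}\|g\|^2+\tfrac{\mu a}2\|x_*-y\|^2 .$$
By convexity, $B_+\|\bar v-x_*\|^2\le B\|v-x_*\|^2+\mu a\|y-x_*\|^2$. Therefore the right-hand side is at least
$$\tfrac{B_+}2\big\|\bar v-\tfrac a{B_+}g-x_*\big\|^2-\tfrac B2\|v-x_*\|^2 .$$
This proves the first inequality in (2.2).

Next, $hA_+(1+\mu A_+)=(A_+-A)^2\le4A_+(\sqrt{A_+}-\sqrt A)^2$. So each accepted trial increases the quantity
$$\int_0^{\sqrt A}\frac{ds}{\sqrt{1+\mu s^2}}=\frac1{\sqrt\mu}\operatorname{arsinh}\sqrt{\mu A}$$
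by at least $\sqrt h/2$. This proves the second inequality.

Finally, the probability that some $N$ of the first $2N$ trials are all rejected is at most $\binom{2N}Ne^{-mN}\le(4e^{-m})^N\le e^{-mN/2}$. □

We use ACDM as a subroutine. Theorem 1 of [15] implies that after $t$ queries its iterate satisfies $2A_tE[f(x_t)-f^*]\le\|x_0-x_*\|^2$, where $A_0=0$ and $S^2(A_{t+1}-A_t)^2=A_{t+1}(1+\sigma A_{t+1})$. The growth estimate above, with $h=S^{-2}$ and $\mu=\sigma$, turns this into
$$E[f(x_t)-f^*]\le\frac{\sigma\|x_0-x_*\|^2}{2\sinh^2(t\sqrt\sigma/(2S))}.\tag{2.3}$$

### 2.2 Sampling the blocks

Given weights $q_i\in(0,1]$, we split the blocks into *cells*. We scan the blocks in order and open a new cell whenever the total weight of the current one would exceed one. Then, independently in each cell $I$, we choose one block $i$ with probability
$$\pi_i=q_i\Big/\sum_{j\in I}q_j\ \ge\ q_i .$$
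Denote the set of chosen blocks by $J=\mathcal J(q)$. A block with $q_i=1$ forms a cell by itself. Two consecutive cells have total weight above one, so always
$$|J|\le1+2\sum_iq_i.\tag{2.4}$$

In the next two lemmas, $\psi$ is a convex function with block constants $\kappa_i$. Let $p$ and $G$ be its proximal point and gradient for a center $z$ and step $h$. Define
$$D(x)=\psi(x)-\psi(p)-\langle G,x-p\rangle\ge0.\tag{2.5}$$

**Lemma 2** *Let $m\ge1$, $\eta>0$, and $q_i\ge\min\{1,\frac4\eta\sqrt{mh\kappa_i}\}$ for all $i$. Then, with probability at least $1-e^{-m}$,*
$$D\Big(z-\sum_{i\in J}\frac h{\pi_i}U_iG^{(i)}\Big)\le\tfrac12\eta^2h\|G\|^2.\tag{2.6}$$
*If $n\le m$, this holds for every outcome of the sampling.*

**Proof:**
Apply (1.5) to the nonnegative function $t\mapsto D(x-td)$. This gives $\langle\nabla D(x),d\rangle\le\sqrt{2D(x)}\,|d|_\kappa$. Using (1.5) again, we get $2D(x+d)\le(\sqrt{2D(x)}+|d|_\kappa)^2$. So $\sqrt{2D}$ is Lipschitz continuous with constant one in the norm $|\cdot|_\kappa$.

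Let $\zeta_I$ be the term contributed by cell $I$ to the sum in (2.6). These terms are independent and $\sum_IE\zeta_I=hG$. Thus the argument of $D$ equals $p-\sum_I(\zeta_I-E\zeta_I)$.

Cells with a single block contribute zero to the last sum, and we omit them. In the other cells all weights are below one, and
$$|\zeta_I|_\kappa\le c_I:=\max_{i\in I}\frac{h\kappa_i^{1/2}\|G^{(i)}\|}{q_i},\qquad V:=\sum_Ic_I^2\le\frac{\eta^2h\|G\|^2}{16m}.$$

Let $\Delta$ be the value of $\sqrt{2D}$ at the random point. Adding the cells one at a time in (1.5) and taking expectations, we get $E\Delta^2\le4V$. A change of the choice in cell $I$ changes $\Delta$ by at most $2c_I$.

McDiarmid's inequality [11] states that a function of independent variables, with differences bounded by $b_I$, exceeds its mean by more than $t$ with probability at most $\exp(-2t^2/\sum_Ib_I^2)$. Hence, with probability at least $1-e^{-m}$,
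$$\Delta\le2\sqrt V+\sqrt{2mV}\le4\sqrt{mV}.$$
This implies (2.6). If $n\le m$, then always $\Delta\le2\sum_Ic_I\le2\sqrt{mV}$. □

A point with a small value of $D$ allows us to halve the step while almost preserving the proximal gradient.

**Lemma 3** *Let $x\in\mathbb E$, and let $G_+$ be the proximal gradient of $\psi$ for the center $\frac12(z+x)$ and step $\frac h2$. Then $h\|G_+-G\|^2\le D(x)$.*

**Proof:**
The new proximal point is $p_+=\frac12(p+x)-\frac h2(G_+-G)$, and $\nabla D(p_+)=G_+-G$. By convexity,
$$\tfrac12D(x)\ge D\big(\tfrac12(p+x)\big)\ge D(p_+)+\tfrac h2\|G_+-G\|^2 .$$
It remains to use $D(p_+)\ge0$. □

### 2.3 Computing the trial points

Let $\varphi$ be a convex function with block constants $\kappa_1,\dots,\kappa_n$. In this subsection, $n$ denotes the number of blocks of $\varphi$. Given $z$, we look for a point $w$ such that
$$\|\nabla\varphi(w)+w-z\|\le\tfrac12\|w-z\|.\tag{2.7}$$
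Fix an integer $\rho\ge8$ and define
$$r=\lceil\log_2(50\rho^2)\rceil,\qquad h_k=2^{-k},\qquad\eta_k=\frac1{10(k+1)^2},\qquad\ell_k=(k+1)r .$$

> **Procedure** $\mathrm{PROX}(\varphi,z,m)$, $\ m\ge1$
>
> Set $s=0$. Perform the following *round* $r$ times, and return the last $w$ and $\nabla\varphi(w)$.
>
> **1.** Set $\psi=\varphi-\langle s,\cdot\rangle$ and $z_0=z-s$.
>
> **2.** For $k=0,1,\dots$, while $h_k\sum_i\kappa_i>\frac1{10}$, perform the following *stage*.
>
> 1) Draw $J=\mathcal J(q)$ with $q_i=\min\big\{1,\ \rho^{-2}\sqrt{h_k}+\frac4{\eta_k}\sqrt{\ell_kmh_k\kappa_i}\big\}$. Put $M_i=h_k/\pi_i$.
>
> 2) For $\xi=(\xi^{(i)})_{i\in J}$, define $x(\xi)=z_k+\sum_{i\in J}M_i^{1/2}U_i\xi^{(i)}$ and $\Phi(\xi)=\psi(x(\xi))+\frac12\|\xi\|^2$.
>
> 3) If $m\le\rho$, apply $\big\lceil8\ell_km\sum_{i\in J}\sqrt{1+M_i\kappa_i}\,\big\rceil$ iterations of ACDM to $\Phi$, starting from zero.
> If $m>\rho$, run $12\rho\ell_k$ trials of $\mathrm{AS}(\Phi,1,\rho^{-2},0)$ with the trial points $\mathrm{PROX}(\varphi_y,y,4m/\rho)$, where $\varphi_y=\frac1{1+\rho^2}\big(\Phi-\frac12\|\cdot-y\|^2\big)$.
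>
> 4) With the resulting point $\hat\xi$, set $z_{k+1}=\frac12(z_k+x(\hat\xi))$.
>
> **3.** Let $w$ be the last point $z_k$. Compute $s=\nabla\varphi(w)$.

The function $\Phi$ has convexity parameter one and block constants $1+M_i\kappa_i$. Up to an affine term, $\varphi_y$ is a multiple of $\psi(x(\cdot))$. So it is convex, and we use for it the block constants $\kappa_i'=\rho^{-2}M_i\kappa_i$. A query to any of these functions costs one query to $\varphi$. The recursion is finite because $4m/\rho\le m/2$.

**Lemma 4** *The output of $\mathrm{PROX}(\varphi,z,m)$ satisfies (2.7) with probability at least $1-e^{-m}$.*

**Proof:**
We use induction on the depth of the recursion. Within a round, let $G_k$ be the proximal gradient of $\psi$ for the center $z_k$ and step $h_k$, and let $D_k$ be the corresponding function (2.5). At stage $k$, let $\xi_*$ be the minimizer of $\Phi$, and put $\bar\xi^{(i)}=-M_i^{1/2}G_k^{(i)}$ for $i\in J$. Call the stage *good* if
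$$D_k(x(\bar\xi))\le\tfrac12\eta_k^2h_k\|G_k\|^2\qquad\text{and}\qquad\Phi(\hat\xi)-\Phi(\xi_*)\le e^{-2\ell_k}\|\xi_*\|^2.\tag{2.8}$$

*Probability of good stages.* By Lemma 2, the first condition fails with conditional probability at most $e^{-\ell_km}$. We show the same for the second.

If $m\le\rho$, this follows from (2.3) and Markov's inequality, since $2\sinh^2(4\ell_km)\ge e^{2\ell_k+\ell_km}$.

Let $m>\rho$ and $h=\rho^{-2}$. For any trial point $w'$ we have
$$h\nabla\Phi(w')+w'-y=(1+h)\big(\nabla\varphi_y(w')+w'-y\big).$$
Since $(1+h)^2/4\le1-h$, the trial is accepted whenever the recursive call satisfies (2.7). By the induction hypothesis and Lemma 1, at least $6\rho\ell_k$ trials are accepted, except with probability $e^{-12\ell_km}$. In that case $2A\ge4\sinh^2(2\ell_k)\ge e^{2\ell_k}$, and (2.2) gives the second condition.

Hence all stages of all rounds are good, except with probability at most
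$$2r\sum_{k\ge0}e^{-\ell_km}\le4re^{-rm}\le e^{-m}.$$
Assume from now on that they are all good.

*One stage.* Up to an additive constant, $\Phi$ coincides with
$$\Psi(\xi)=D_k(x(\xi))+\tfrac12\|\xi-\bar\xi\|^2 .$$
Put $\bar M=\rho^2\sqrt{h_k}$. Then $h_k\le M_i\le\bar M$, so $\|\bar\xi\|\le\bar M^{1/2}\|G_k\|$. Therefore
$$\Psi(\xi)\le\eta_k^2h_k\|G_k\|^2\quad\Longrightarrow\quad\|\xi\|\le2\bar M^{1/2}\|G_k\|.\tag{2.9}$$
By (2.8), $\Psi(\xi_*)\le\Psi(\bar\xi)\le\frac12\eta_k^2h_k\|G_k\|^2$. Thus $\|\xi_*\|\le2\rho\|G_k\|$. Moreover,
$$\frac{8\rho^2}{\eta_k^2h_k}\le800\rho^2\cdot32^k\le e^{2\ell_k}.$$
So the second condition in (2.8) yields $\Psi(\hat\xi)\le\eta_k^2h_k\|G_k\|^2$. Now Lemma 3 and (2.9) give
$$\|G_{k+1}-G_k\|\le\eta_k\|G_k\|,\qquad\|z_{k+1}-z_k\|\le\rho^2\sqrt{h_k}\,\|G_k\|.\tag{2.10}$$

*One round.* Let $p$ and $G$ be the proximal point and gradient of $\varphi$ for the center $z$ and step one. Then $p$ is also the proximal point of $\psi$ for the center $z_0$ and step one. Hence $G_0=G-s=z_0-p$, where $s$ has its value from the start of the round.

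At the last index $k$, the point $w=z_k$ lies at distance $h_k\|G_k\|$ from its proximal point. By the stopping rule, $\|\nabla\psi(w)-G_k\|\le\frac1{10}\|G_k\|$. Since $\prod_k(1+\eta_k)\le1.18$ and $\sum_k\sqrt{h_k}\le3.42$, inequalities (2.10) imply
$$\|\nabla\varphi(w)-G\|=\|\nabla\psi(w)-G_0\|\le\tfrac12\|G-s\|,\qquad\|w-p\|\le5\rho^2\|G-s\|.$$

*All rounds.* Each round at least halves $\|G-s\|$, so the last one starts with $\|G-s\|\le2^{1-r}\|G\|$. At its end, both $\|\nabla\varphi(w)-G\|$ and $\|w-p\|$ are at most $\frac15\|G\|$. As $z=p+G$, the left-hand side of (2.7) is at most $\frac25\|G\|$, while $\|w-z\|\ge\frac45\|G\|$. □

**Lemma 5** *Let $\beta\in(\frac13,\frac12]$ and $\nu=3\beta-1$. There is a choice of $\rho$, depending only on $\beta$, for which $\mathrm{PROX}(\varphi,z,m)$ always makes at most*
$$W=2rn+\rho^2(X+Y)$$
*queries, where*
$$X=\sum_i(m\kappa_i)^\beta,\qquad Y=m^\nu\sum_i\kappa_i^{1/2}.$$
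*If $W\le m$, then (2.7) holds for every outcome of the sampling.*

**Proof:**
We again use induction on the depth. All $O$-constants in this proof are absolute. Put
$$Z=\rho^{-2}n+X+Y,\qquad Z_k=\ell_k^3h_k^{1/3}Z .$$
If stage $k$ is executed, then
$$h_k^\beta X\ge\Big(h_k\sum_i\kappa_i\Big)^\beta>\tfrac14.\tag{2.11}$$
Since $\min\{1,\sqrt t\}\le t^\beta$, we have $q_i\le\rho^{-2}\sqrt{h_k}+40\ell_k^3h_k^\beta(m\kappa_i)^\beta$. By (2.4) and (2.11), it follows that $|J|=O(Z_k)$.

If $q_i=1$, then $M_i=h_k$. If $q_i<1$, then $M_i\kappa_i\le h_k\kappa_i/q_i\le q_i/m$. In both cases,
$$M_i\kappa_i\le\max\{h_k\kappa_i,\ 1/m\}.\tag{2.12}$$

For $m\le\rho$, the cost of the stage is therefore $O\big(\rho\ell_k(|J|+\sqrt{h_k}\,Y)\big)=O(\rho\ell_kZ_k)$.

For $m>\rho$, mark by primes the quantities of a recursive call. Here $m'=4m/\rho$ and $\kappa_i'=\rho^{-2}M_i\kappa_i$. Using (2.12), $3\beta=1+\nu$ and $\nu\le\frac12$, we get
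$$X'\le2\rho^{-1-\nu}\big(h_k^\beta X+|J|\big),\qquad Y'\le2\rho^{-1-\nu}\big(h_k^{1/2}Y+|J|\big).$$
Hence $W'=2r|J|+\rho^2(X'+Y')=O(r\rho^{1-\nu}Z_k)$. The gradient needed for the test is supplied by the call itself. So the stage costs at most
$$12\rho\ell_kW'=O(r\ell_k\rho^{2-\nu}Z_k).$$
The last estimate also covers the case $m\le\rho$.

Since $\sum_k\ell_k^4h_k^{1/3}=O(r^4)$, these bounds, summed over all stages and rounds, do not exceed $C_0r^6\rho^{2-\nu}Z$ with an absolute constant $C_0$. As $r=O(\ln\rho)$, we can fix $\rho$ so large that $C_0r^6\le\rho^\nu$. Adding the $rn$ queries of Step 3, we obtain at most $rn+\rho^2Z\le W$.

Now let $W\le m$. If $m\le\rho$, then $X\le1/\rho$, and by (2.11) there are no stages. If $m>\rho$, then $n\le m$, so the first condition in (2.8) always holds by Lemma 2. The estimates above also give $W'\le W/(12\rho\ell_k)\le m'$. By induction all trials are accepted, and the second condition holds too. Thus every stage is good, and (2.7) follows as in Lemma 4. □

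### 2.4 Efficiency estimates

Fix $\beta$, and take $\nu$, $\rho$, $r$ from Lemma 5. Put
$$C_\beta=2r+2\rho^2,\qquad\bar S=n\,(S_\beta/n)^{1/(2\beta)} .$$
By the power mean inequality, $\bar S\le S$, with equality for $\beta=\frac12$.

> **Method** $\mathrm{VCDM}_\beta(x_0,m)$, $\ m\ge3$
>
> **1.** Define $h$ by $h^{-1/2}=\frac2n\big(m^{1/2}\bar S+m^\nu S\big)$.
>
> **2.** Run $\mathrm{AS}(f,\sigma,h,x_0)$ with the trial points $w=\mathrm{PROX}(hf,y,m)$.

**Theorem 1** *Let problem (2.1) satisfy the assumptions of this section. Let $\epsilon>0$ and $0\le\delta\le1/e$. Choose*
$$m=\max\Big\{3,\ \min\Big\{\Big(\frac{nu}{\bar SK}\Big)^{2/3},\ C_\beta n\Big\}\Big\},\qquad N=\big\lceil3Kh^{-1/2}\big\rceil .$$
*After $2N$ trials, $\mathrm{VCDM}_\beta(x_0,m)$ has $f(x)-f^*\le\epsilon$ with probability at least $1-\delta$. For $\beta=\frac12$, the number of queries never exceeds*
$$C\Big(n+SK+\min\big\{(nu)^{1/3}(SK)^{2/3},\ n^{1/2}SK\big\}\Big),\tag{2.13}$$
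*where $C$ is an absolute constant. For $\tau\in(0,1]$ and $\beta=\frac13+\frac\tau6$, it never exceeds $C(\tau)\,n^\tau Q$, where*
$$Q=n+SK+\min\big\{S_{1/3}K^{2/3}u^{1/3},\ S_{1/3}^{3/2}K\big\}.\tag{2.14}$$

**Proof:**
We have $h\sigma\le n^2\sigma/(4S^2)\le\frac14$. Hence (2.7) implies the acceptance test. For the block constants $hL_i$ of $hf$,
$$X=(mh)^\beta S_\beta\le n,\qquad Y=m^\nu h^{1/2}S\le n .$$
By Lemma 5, each trial costs at most $C_\beta n$ queries.

After $N$ accepted trials, (2.2) gives $A\ge\frac2\sigma\sinh^2(\sqrt\sigma K)=2R^2/\epsilon$, and so $f(x)-f^*\le\epsilon$.

If $m=C_\beta n$, every trial is accepted by Lemma 5. Otherwise $m^{3/2}\bar SK\ge nu$. Since $N\ge6m^{1/2}\bar SK/n$, we get $mN/2\ge u$. By Lemmas 1 and 4, the probability of failure is then at most $e^{-u}=\delta$.

The total number of queries is at most
$$2NC_\beta n\le2C_\beta\big(n+6m^{1/2}\bar SK+6m^\nu SK\big),$$
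and, by the choice of $m$,
$$m^{1/2}\bar SK\le\sqrt3\,SK+\min\big\{(nu)^{1/3}(\bar SK)^{2/3},\ (C_\beta n)^{1/2}\bar SK\big\}.$$
For $\beta=\frac12$ we have $\nu=\frac12$ and $\bar S=S$, which gives (2.13).

For $\beta=\frac13+\frac\tau6$ we have $\nu=\frac\tau2$ and $m^\nu\le(C_\beta n)^\tau$. Also $S_\beta^{1/\beta}\le S_{1/3}^3$, and therefore
$$n^{1/2}\bar S\le n^{\nu/(2\beta)}S_{1/3}^{3/2}\le n^\tau S_{1/3}^{3/2}.$$
Substituting this above, we obtain the bound $C(\tau)n^\tau Q$. □

For $m=3$, the method needs none of the values $R$, $\epsilon$, $\delta$.

**Corollary 1** *Let $x[t]$ be the current point of $\mathrm{VCDM}_{1/2}(x_0,3)$ after $t$ queries. There is an absolute constant $C$ such that, for each $\delta\in(0,1/e]$, with probability at least $1-\delta$,*
$$f(x[t])-f^*\le\frac{\sigma R^2}{\sinh^2(t\sqrt\sigma/(CS))}\le\frac{C^2S^2R^2}{t^2}\qquad\text{for all }t\ge Cn\ln\tfrac1\delta .\tag{2.15}$$

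**Proof:**
We have $\sum_{N\ge u}e^{-3N/2}\le e^{-u}$. So, by Lemma 1, with probability at least $1-\delta$, the first $2N$ trials contain $N$ accepted ones for every integer $N\ge u$.

Each trial costs at most $C_{1/2}n$ queries. For $t\ge4C_{1/2}nu$, this yields at least $t/(4C_{1/2}n)$ accepted trials. It remains to apply (2.2) with $h=n^2/(48S^2)$. □

**Remark 1** *Estimate (2.15) is the bound (2.3) of [15], with $S$ multiplied by a constant and the expectation removed. For $t$ exceeding a constant multiple of $n\ln(2n)$, it also gives a bound of the same form in expectation. Indeed, take $\delta=e^{-t/(Cn)}$, and note that the error never exceeds $O(S^2R^2)$ and that $\sqrt\sigma/S\le1/n$.*

*Moreover, (2.2) holds on every trajectory. After the first accepted trial, the computable number $R^2/(2A)$ is always a valid bound on the error. Randomness affects only how fast this number decreases.*

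## 3 Lower complexity bounds

Let $x_0=0$. We call a method *block-span* if the $i$th block of each query point, and of the output, lies in the linear span of the answers $\nabla_if$ received earlier. In all other respects the method may be adaptive and randomized. ACDM, FGM and VCDM belong to this class.

The proof below uses the chain quadratic of [13], with its links hidden in random blocks. A similar device separates deterministic and randomized methods for finite sums in [17].

**Theorem 2** *Let $\sigma=0$, $0\le\delta\le1/e$ and $\epsilon\le\frac19R^2\min_iL_i$. Let all blocks have dimension at least $K\sqrt{n\max_iL_i}$. Suppose that a block-span method makes at most $t$ queries and, for every problem (2.1) with these parameters, reaches accuracy $\epsilon$ with probability at least $1-\delta$. Then, for an absolute constant $c>0$,*
$$t\ge\frac{c\,Q}{(1+\ln n)^{3/2}}.\tag{3.1}$$
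*If all constants $L_i$ are equal, then*
$$t\ge c\Big(n+SK+\min\big\{(nu)^{1/3}(SK)^{2/3},\ n^{1/2}SK\big\}\Big).\tag{3.2}$$

**Proof:**
First let all $L_i=L$, and put $\lambda=\sqrt LK\ge3$, so that $SK=n\lambda$. Take an integer $1\le b\le\lceil n/2\rceil$ and define
$$k=\lfloor\lambda\sqrt b/3\rfloor\ge\lambda\sqrt b/6 .$$
Let $I_1,\dots,I_k$ be independent uniformly distributed sets of $b$ blocks. Define
$$f(x)=\frac L8\sum_{j=1}^k(y_{j-1}-y_j)^2,\qquad y_0=R\sqrt{b/k},\qquad y_j=\sum_{i\in I_j}x^{(i)}_j\quad(j\ge1).$$
This function has block constants $L$. It vanishes at the point with entries $x_j^{(i)}=y_0/b$ for $i\in I_j$ and zeros elsewhere, whose norm is $R$. On the other hand,
$$y_k=0\quad\Longrightarrow\quad f(x)\ge\frac{Ly_0^2}{8k}=\frac{LbR^2}{8k^2}>\epsilon .$$

Divide the queries into consecutive phases. Phase $j$ ends at its first query to a block from $I_j$. To make all phases finite, append cyclic queries at the origin after the method stops.

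By induction, the query points of phase $j$ have zero coordinates $j,\dots,k$ in all blocks. The answers have zero coordinates $j+1,\dots,k$, and coordinate $j$ can be nonzero only in the last answer of the phase. Hence the method fails unless it completes $k$ phases within $t$ queries.

Condition on the random bits of the method and on $I_1,\dots,I_{j-1}$. This fixes the earlier phases and the order in which blocks are tried in phase $j$, while $I_j$ remains uniform. Call the phase *long* if its first $s=\lfloor n/4\rfloor$ queries miss $I_j$. A long phase contains at least $n/4$ queries. Its conditional probability is at least
$$\prod_{l=0}^{b-1}\Big(1-\frac s{n-l}\Big)\ge2^{-b},$$
and for $b=1$ it is at least $\frac34$.

Take $b=1$. The expected number of phases that are not long is at most $k/4$. So at least $k/2$ phases are long with probability at least $\frac12>\delta$. This forces $t\ge kn/8\ge n\lambda/48$, which proves (3.2) for $u\le\lambda$.

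For $u>\lambda$, take $b=\min\{\lfloor(u/\lambda)^{2/3}\rfloor,\lceil n/2\rceil\}$. Then $bk\le u/3$, and all phases are long with probability at least $2^{-bk}>\delta$. Therefore
$$t\ge\frac{kn}4\ge\frac{n\lambda}{24\sqrt2}\min\big\{(u/\lambda)^{1/3},\ n^{1/2}\big\}.$$
This completes the proof of (3.2).

In the general case, order the constants as $L_1\ge\dots\ge L_n$. Apply (3.2) to functions depending only on the first $j$ blocks, with $L=L_j$. For each $j$ we obtain
$$t\ge c\Big(jL_j^{1/2}K+\min\big\{jL_j^{1/3}K^{2/3}u^{1/3},\ (jL_j^{1/3})^{3/2}K\big\}\Big).$$
For $\beta=\frac12$ and $\beta=\frac13$ we have $\max_jjL_j^\beta\ge S_\beta/(1+\ln n)$. Since also $n\le SK$, inequality (3.1) follows after decreasing $c$. □

## 4 Examples of applications

### 4.1 Equal Lipschitz constants

Let $L_i=1$, $\sigma=0$ and $K=\sqrt n$. The Lipschitz constant of the gradient can then be of order $n$, as it is for the dense positive matrices in Section 3.2 of [15]. The table shows the orders of the bounds on the number of queries.

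| Failure probability | ACDM (1.2) | FGM (1.3) | VCDM (2.13) |
|---|---|---|---|
| $1/n$ | $n^{3/2}\ln n$ | $n^2$ | $n^{3/2}$ |
| $e^{-\sqrt n}$ | $n^2$ | $n^2$ | $n^{3/2}$ |
| $e^{-n}$ | $n^{5/2}$ | $n^2$ | $n^{5/3}$ |

No analysis of ACDM itself can give the last entry. In $t$ iterations this method misses a given block with probability $(1-1/n)^t$. Hence it needs $\Omega(nu)$ queries even for a function of one block.

### 4.2 Rapidly decreasing constants

Let $L_i=i^{-3}$ and $K\ge n$. Then $S=O(1)$ and $S_{1/3}\le1+\ln n$. Theorem 1 with $\delta=0$ gives a method that never fails and makes $O(n^\tau K)$ queries, for any fixed $\tau>0$. Its random choices can be fixed arbitrarily, so it becomes deterministic. This is within a factor $O(n^\tau)$ of the bound (1.1) for the expected error, whereas (1.3) gives $O(nK)$.

The results leave the following limitations:

- the constants in Theorem 1 are very large, and we make no claim of practical efficiency;
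- only queries are counted, and the additive term $n$ restricts the comparison with (1.1) to $SK\ge n$;
- for general $L_i$, a gap of an arbitrarily small power of $n$ remains between the upper and lower bounds;
- the lower bounds are proved only for block-span methods, large blocks and $\sigma=0$.

## References

[1] Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. *NeurIPS* (2018).

[2] Z. Allen-Zhu, Z. Qu, P. Richtárik, and Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. *ICML* (2016).

[3] D. Davis, D. Drusvyatskiy, L. Xiao, and J. Zhang. From low probability to high confidence in stochastic convex optimization. *JMLR*, **22** (2021).

[4] F. Hanzely and P. Richtárik. Accelerated coordinate descent with arbitrary sampling and best rates for minibatches. arXiv:1809.09354 (2018).

[5] A. Ivanova, D. Pasechnyuk, D. Grishchenko, E. Shulgin, A. Gasnikov, and V. Matyukhin. Adaptive Catalyst for smooth convex optimization. arXiv:1911.11271 (2019).

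[6] D. Kovalev, A. Gasnikov, and G. Malinovsky. An optimal algorithm for strongly convex min-min optimization. arXiv:2212.14439 (2022).

[7] G. Lan, Y. Ouyang, and Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139 (2023).

[8] H. Lin, J. Mairal, and Z. Harchaoui. A universal catalyst for first-order optimization. *NIPS* (2015).

[9] A. Lobanov. A few accelerated algorithms for convex optimization under $(H_0,H_1)$-smoothness. arXiv:2608.04884 (2026).

[10] Z. Lu and L. Xiao. On the complexity analysis of randomized block-coordinate descent methods. *Mathematical Programming*, **152**, 615-642 (2015).

[11] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, Cambridge University Press, 148-188 (1989).

[12] R. Monteiro and B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIOPT*, **23**(2), 1092-1125 (2013).

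[13] Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, Boston (2004).

[14] Yu. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIOPT*, **22**(2), 341-362 (2012).

[15] Yu. Nesterov and S. Stich. Efficiency of accelerated coordinate descent method on structured optimization problems. CORE Discussion Paper 2016/03 (2016).

[16] P. Richtárik and M. Takáč. Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function. *Mathematical Programming*, **144**, 1-38 (2014).

[17] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS* (2016).
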